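# Finitely many crossings for nonresonant regional optimal control problems with Lipschitz interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Mayer problem with mixed endpoint constraints whose dynamics, with convex velocity sets, changes across a Lipschitz interface between two regions. Hybrid maximum principles usually assume that an optimal trajectory has finitely many crossings, all transverse. We show that finiteness follows from optimality under two pointwise conditions on the data. The interface must be noncharacteristic, and it must be nonresonant: no nonzero covector gives the two Hamiltonians the same value with optimal velocities that are both tangent to the interface. For every local minimizer whose endpoints are not stationary for the cost, we then bound the number of crossings a priori and derive a hybrid maximum principle with a nonvanishing covector of bounded variation. Sliding and grazing are allowed. For minimal time in two homogeneous, controllable, strictly convex media, we obtain an exact criterion, which shows that nonresonance cannot be weakened at a smooth point of the interface.

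## 1 Introduction

In a regional optimal control problem, the state space is divided into regions, each with its own control system. The Pontryagin Maximum Principle (PMP) [15] is then replaced by the Hybrid Maximum Principle (HMP), whose covector jumps whenever the trajectory changes region, see [4, 5, 12]. These statements, and the shooting methods built on them, assume that the optimal trajectory has finitely many such transitions.

This assumption can fail, since optimal solutions of hybrid problems may exhibit the Zeno phenomenon [8, 9]. Barles, Briani and Trélat [4, Section 1] observe that they know of no sufficient condition for the number of switchings of an optimal trajectory to be locally finite, or even countable. Bounds do exist in special geometries, such as planar polygonal subdivisions with constant isotropic speeds [14]. For general dynamics, one may penalize the switchings and accept suboptimal solutions [8].

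Bayen, Bouali and Nacry [6] recently obtained an HMP for an interface described by a locally Lipschitz function. They impose a strong transverse hypothesis: all admissible velocities cross the interface in the same direction. No admissible trajectory can then cross twice. They point out that, without this hypothesis, it is unclear what becomes of the structure of optimal trajectories when the interface is smoothed. They also leave mixed endpoint constraints open.

Our objective is to bound the number of crossings of *optimal* trajectories in situations where admissible ones can cross a Lipschitz interface infinitely often. We consider two regions with convex velocity sets and maximized Hamiltonians $H_1,H_2$. We call a nonzero covector *resonant* if it makes $H_1$ and $H_2$ equal and if, in each region, some maximizing velocity is orthogonal to some Clarke normal of the interface. We assume that there is no such covector and that the interface is noncharacteristic, which holds under either normal controllability or strong transversality. We prove the following.

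- A local minimizer that stays in a given compact set, and whose endpoints are not stationary for the cost, has at most $C(1+T)$ crossings on $[0,T]$ (Theorem 4.1). The constant does not depend on the cost or the endpoint constraints, and it remains valid after a small mollification of the interface.
- Such a minimizer satisfies an HMP with a nonvanishing covector of bounded variation (Theorem 4.2).

We also examine the converse for minimal time in two homogeneous, controllable, strictly convex media. There, a variant of nonresonance decides exactly whether optimal trajectories with boundedly many crossings always exist (Theorem 5.1). The two conditions coincide at smooth points. In dimension at least two, all time-optimal trajectories in such media cross every Lipschitz interface finitely often if and only if one velocity set lies in the interior of the other (Corollary 5.1).

Throughout, we count passages from one open region to the other. We do not bound the number of contacts with the interface.

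Our approximation scheme combines known devices. We mollify the interface as in [6], spread the discontinuity over a thin layer as in [7, 12], and penalize a defect in the state equation as in [2]. The new ingredient is an estimate inside the layer. The covector is pushed there along the normal, at a rate proportional to $H_1-H_2$. While this difference keeps its sign, the covector is monotone with respect to a pointed cone, much as in Liberman's lemma on geodesics of convex surfaces. Near a nonresonant zero of $H_1-H_2$, a Lyapunov function shows that the covector either cannot arrive quickly or cannot leave quickly. Related questions at smooth interfaces are studied in [13] for sliding arcs and in [11] for refraction between nested norms.

Section 2 states the problem and the hypotheses. Section 3 introduces the approximated problems and proves the layer estimate. Section 4 contains the bound on the number of crossings, the HMP and two applications. Section 5 deals with sharpness, and Section 6 discusses what remains open.

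## 2 Statement of the regional optimal control problem

### 2.1 Notation and preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $\mathbb B$ for the closed unit ball, $|J|$ for the length of an interval $J$, and $y^\pm=\max(\pm y,0)$. The Clarke subdifferential, the limiting subdifferential and the limiting normal cone are denoted by $\partial_C$, $\partial_L$ and $N^L$, see [10]. A *mollification of radius $r$* is a convolution with a smooth probability density supported in $r\mathbb B$.

We use the classical compactness and closure theorems for convex-valued differential inclusions, together with Filippov's existence theorem and selection lemma [1, 10]. We also need the following two facts.

**(F1)** If $\psi$ is locally Lipschitz, then $\partial_C\psi$ is upper semicontinuous with nonempty compact convex values. If $\partial_C\psi$ takes its values in a closed convex set $W$ on $B[x,r]$, then the gradient at $x$ of a mollification of radius $r$ belongs to $W$, since it is an average of $\nabla\psi$.

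**(F2)** (PMP, [10, Theorem 22.26].) Consider the minimization of $g(x(0),x(T))+\int_0^TL(t,x,w)\,dt$ subject to $\dot x=f(t,x,w)$ and $(x(0),x(T))\in S$. Suppose that the control set is compact, $S$ is closed, $g$ is locally Lipschitz, and $f,L,D_xf,D_xL$ are continuous. For every local minimizer in the uniform topology, there exist $\eta\in\{0,1\}$ and an absolutely continuous $p$, with $(\eta,p(t))\ne0$ for all $t$, such that the control maximizes $p\cdot f-\eta L$ a.e. and
$$-\dot p=\nabla_x(p\cdot f-\eta L),\qquad (p(0),-p(T))\in(\eta\,\partial_Lg+N^L_S)(x(0),x(T)).$$

### 2.2 Problem statement

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $f_1,f_2:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be of class $C^1$. We assume that the velocity sets $F_i(x):=f_i(x,U)$ are convex. Given a locally Lipschitz function $\psi:\mathbb R^n\to\mathbb R$, set
$$X_1:=\{\psi<0\},\qquad X_2:=\{\psi>0\},\qquad \Gamma:=\{\psi=0\}.$$
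As in [3, 6], trajectories are understood in the sense of Filippov. Thus, a *process* consists of an absolutely continuous $x$ and measurable functions $u_1,u_2\in U$ and $\theta\in[0,1]$ such that, a.e.,
$$\dot x=(1-\theta)f_1(x,u_1)+\theta f_2(x,u_2),\qquad \theta=0\text{ if }x\in X_1,\qquad\theta=1\text{ if }x\in X_2. \tag{2.1}$$
Given a locally Lipschitz function $g$ and a closed set $S\subset\mathbb R^{2n}$, we study the problem
$$\text{minimize } g(x(0),x(T))\ \text{ over processes such that }(x(0),x(T))\in S. \tag{2.2}$$
A *local minimizer* is a feasible process $(x^*,\theta^*,u_1^*,u_2^*)$ that is optimal among feasible processes with $\|x-x^*\|_\infty\le r_0$, for some $r_0>0$. It is *nondegenerate* if
$$0\notin(\partial_Lg+N^L_S)(x^*(0),x^*(T)). \tag{2.3}$$
With a fixed initial state, a free final state and a smooth terminal cost, this means that $\nabla g(x^*(T))\neq0$. A condition of this kind is needed, since every feasible trajectory is optimal when $g$ is constant.

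**Definition 2.1.** The *number of crossings* $N(x)\in\mathbb N\cup\{\infty\}$ of a trajectory is the supremum of the integers $N$ for which there exist $t_0<\dots<t_N$ with $\psi(x(t_{j-1}))\,\psi(x(t_j))<0$ for $1\le j\le N$.

Define
$$H_i(x,p):=\max_{a\in F_i(x)}p\cdot a,\qquad A_i(x,p):=\operatorname*{argmax}_{a\in F_i(x)}p\cdot a,\qquad \phi:=H_1-H_2 .$$
The functions $H_i$ are locally Lipschitz. The multimappings $A_i$ are upper semicontinuous with nonempty compact convex values.

**Definition 2.2.** Let $x\in\Gamma$. A vector $a$ is *glancing* at $x$ if $v\cdot a=0$ for some $v\in\partial_C\psi(x)$. A covector $p\ne0$ is *resonant* at $x$ if $\phi(x,p)=0$ and each of the sets $A_1(x,p)$, $A_2(x,p)$ contains a glancing vector.

Both of our hypotheses are conditions at a point $x\in\Gamma$.

**Assumption 2.1** (noncharacteristic interface). $H_1(x,v)H_2(x,v)>0$ for all $v\in\partial_C\psi(x)\cup(-\partial_C\psi(x))$.

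**Assumption 2.2** (nonresonance). No covector is resonant at $x$.

Assumption 2.1 holds under normal controllability, that is, when $H_i(x,\pm v)>0$ for $i=1,2$ and all $v\in\partial_C\psi(x)$. Here are three situations in which both assumptions hold.

1. *Strong transversality* [6, Assumption 3.1]. Then $H_i(x,v)>0>H_i(x,-v)$ on $\partial_C\psi(x)$, and no admissible velocity is glancing.
2. *Nested media:* $0\notin\partial_C\psi(x)$, $0\in\operatorname{int}F_2(x)$ and $F_2(x)\subset\operatorname{int}F_1(x)$. Then $\phi(x,p)>0$ for $p\neq0$. This covers two isotropic media with different speeds, whatever the Lipschitz constant of the interface.
3. *Opposite currents in the plane:* $F_{1}=\mathbb B+(\alpha,0)$ and $F_2=\mathbb B-(\alpha,0)$ with $0<\alpha<1$, and $\psi(x)=x_2-G(x_1)$, where $G$ is $L$-Lipschitz and $\alpha L<1$. The unit zeros of $\phi$ are $(0,\pm1)$, and the corresponding velocities $(\pm\alpha,\pm1)$ are not glancing. This example is neither transverse nor nested.

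## 3 Regularization and a priori estimates

### 3.1 Definition of the approximated problems

Fix a local minimizer $(x^*,\theta^*,u_1^*,u_2^*)$. Let $M>0$ bound $|f_1|$ and $|f_2|$ for $u\in U$ and $x$ within distance $r_0$ of $x^*([0,T])$. Let $\chi$ be a smooth function, equal to $0$ on $(-\infty,-1]$, equal to $1$ on $[1,\infty)$, and increasing in between.

**Lemma 3.1.** *For every $k\ge1$, there exist $\zeta_k\in C^1([0,T])$, $\varepsilon_k>0$ and a mollification $\psi_k$ of $\psi$ of radius at most $1/k$ such that $\varepsilon_k(1+\|\zeta_k\|_{C^1})\le1/k$ and such that*
$$\Theta_k(t,x):=\chi\big(\psi_k(x)/\varepsilon_k+\zeta_k(t)\big)$$
*satisfies $\|\Theta_k(\cdot,x^*)-\theta^*\|_{L^2}<1/k$.*

*Proof.* Write $\theta^*=\chi(\zeta)$ with $\zeta$ measurable and $|\zeta|\le1$. Approximating $\zeta$ gives a smooth $\zeta_k$ with $\|\chi(\zeta_k)-\theta^*\|_{L^2}<1/k$. The function $\chi(\psi(x^*)/\varepsilon+\zeta_k)$ equals $\chi(\zeta_k)$ where $x^*\in\Gamma$, and tends to $\theta^*$ a.e. elsewhere as $\varepsilon\downarrow0$. By dominated convergence, its distance to $\theta^*$ is less than $1/k$ for small $\varepsilon$. We fix such an $\varepsilon_k$, small enough for the first inequality, and then take the radius of mollification small enough. ∎

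The shift $\zeta_k$ places $x^*$ in the layer at the position that corresponds to its sliding ratio $\theta^*$. We now consider the problem
$$\text{minimize }\ g(x(0),x(T))+\int_0^T\Big(|x-x^*|^2+\frac k2|e|^2\Big)dt \tag{3.1}$$
over controls $(u_1,u_2,e)\in U\times U\times2M\mathbb B$, subject to $(x(0),x(T))\in S$, $\|x-x^*\|_\infty\le r_0$ and
$$\dot x=(1-\Theta_k(t,x))f_1(x,u_1)+\Theta_k(t,x)f_2(x,u_2)+e .$$

### 3.2 Convergence and application of the PMP

The extremals of (3.1) will solve the system
$$\dot x=(1-\theta)a_1+\theta a_2+e,\qquad \dot p=\lambda\phi\,v-D^\top p+b,\qquad \varepsilon\dot s=v\cdot\dot x+\beta . \tag{3.2}$$
Here $x,p,s$ are Lipschitz, $u_1,u_2,v,e,b,\beta$ are measurable, $u_i\in U$, $\phi$ stands for $\phi(x,p)$, and
$$\theta=\chi(s),\qquad\lambda=\chi'(s)/\varepsilon\ge0,\qquad a_i=f_i(x,u_i)\in A_i(x,p),$$
$$D=(1-\theta)D_xf_1(x,u_1)+\theta D_xf_2(x,u_2).$$

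**Proposition 3.1.** *Problem (3.1) has a solution $(x_k,u_{1,k},u_{2,k},e_k)$. One has $x_k\to x^*$ uniformly and $e_k\to0$ in $L^2$. For large $k$, there is a covector $p_k$ such that (3.2) holds with $\varepsilon=\varepsilon_k$ and*
$$s_k=\psi_k(x_k)/\varepsilon_k+\zeta_k,\quad v_k=\nabla\psi_k(x_k),\quad b_k=2(x_k-x^*),\quad\beta_k=\varepsilon_k\dot\zeta_k .$$
*In particular, $b_k$ and $\beta_k$ tend to zero uniformly. Moreover,*
$$|e_k|=\min(|p_k|/k,\,2M),\qquad(p_k(0),-p_k(T))\in(\partial_Lg+N^L_S)(x_k(0),x_k(T)). \tag{3.3}$$

*Proof.* Let $g^*$ be the cost of $x^*$. This trajectory is feasible for (3.1), with the controls $u_i^*$ and
$$e=(\theta^*-\Theta_k(\cdot,x^*))\big(f_2(x^*,u_2^*)-f_1(x^*,u_1^*)\big).$$
Its cost in (3.1) is at most $g^*+2M^2/k$. By convexity, Filippov's theorem gives a solution. Since $g$ is bounded on the tube, $\|e_k\|_{L^2}^2=O(1/k)$.

The $x_k$ are equi-Lipschitz. Let $\bar x$ be a uniform cluster point. By the closure theorem, $\dot{\bar x}\in\operatorname{co}(F_1(\bar x)\cup F_2(\bar x))$ a.e. Near a time at which $\bar x\in X_i$, we eventually have $\Theta_k(\cdot,x_k)=i-1$ along the subsequence, so $\dot{\bar x}\in F_i(\bar x)$ a.e. there. Hence $\bar x$ is feasible for (2.2), and
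$$g(\bar x(0),\bar x(T))+\|\bar x-x^*\|^2_{L^2}\le g^*.$$
Local optimality gives $\bar x=x^*$.

The tube constraint is therefore inactive for large $k$, and (F2) applies. If $\eta=0$, then $|e_k|=2M$ a.e., which is impossible for large $k$. Thus $\eta=1$, and $e_k$ is the projection of $p_k/k$ onto $2M\mathbb B$. Each $u_{i,k}$ maximizes $p_k\cdot f_i(x_k,\cdot)$ wherever its weight is positive. Where that weight vanishes, $\lambda_k=0$ and $u_{i,k}$ plays no role, so we replace it by a measurable maximizer. The adjoint equation is then the second equation of (3.2). ∎

Along any solution of (3.2), put $h:=(1-\theta)H_1+\theta H_2=p\cdot(\dot x-e)$. For a.e. $t$, the nonnegative function $H_i(x(\cdot),p(\cdot))-p(\cdot)\cdot f_i(x(\cdot),u_i(t))$ vanishes and is differentiable at $t$. Its derivative there is zero, which gives
$$\tfrac{d}{dt}H_i=\dot p\cdot a_i+p\cdot D_xf_i(x,u_i)\dot x. \tag{3.4}$$
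Hence $\dot h=-\dot\theta\phi+\dot p\cdot(\dot x-e)+p\cdot D\dot x$. Since $\dot\theta=\lambda(v\cdot\dot x+\beta)$, we obtain
$$\dot h=-\lambda\phi\,(\beta+v\cdot e)+p\cdot De+b\cdot(\dot x-e). \tag{3.5}$$

### 3.3 The estimate near a nonresonant point

An increasing finite sequence of times is called *alternating* if, along it, $s$ is alternately less than $-1$ and greater than $1$. The constants in the next result do not depend on $\varepsilon$, and the normal $v$ is only assumed to be measurable. The cone $\mathcal C$ will be $\mathbb R^n$ in the proof of Theorem 4.1.

**Proposition 3.2.** *Let $\bar x\in\Gamma$ satisfy Assumption 2.1, let $V:=\partial_C\psi(\bar x)$, and let $\mathcal C$ be a closed cone containing no covector resonant at $\bar x$. There exist $\rho\in(0,1]$ and $C\ge1$ with the following property. Consider a solution of (3.2) on a compact interval $J$ such that $|J|\le\rho$, $x\in B[\bar x,\rho]$, $v\in V+\rho\mathbb B$ and*
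$$p\neq0,\qquad|e|+|\beta|\le\rho,\qquad|b|+\operatorname{dist}(p,\mathcal C)\le\rho|p|\qquad\text{on }J. \tag{3.6}$$
*Then:*

(a) $\max_J|p|+\int_J\lambda|\phi|\le C\min_J|p|$;

(b) $\min\big\{\int_J\lambda\phi^+,\int_J\lambda\phi^-\big\}\le C\,|J|\min_J|p|$;

(c) *every alternating sequence in $J$ has at most $C$ terms.*

*Proof.* The constants implicit in $O(\cdot)$ depend only on $V$ and on bounds for $f_i$ and $D_xf_i$ on $B[\bar x,1]\times U$. We choose four small numbers $c,\kappa,\delta,\rho\in(0,1)$, in this order, with $\delta,\rho\le c$.

**Step 1. Uniform form of the hypotheses.** By Assumption 2.1 and compactness, for small $c$,
$$|(1-\theta)H_1(x,\pm v)+\theta H_2(x,\pm v)|\ge c \tag{3.7}$$
for all $\theta\in[0,1]$, $x\in B[\bar x,c]$ and $v\in V+c\mathbb B$.

For $i\in\{1,2\}$ and $\sigma=\pm1$, let $\Omega_{i,\sigma}$ be the set of covectors $q$ such that
$$\sigma(-1)^{i+1}\,v\cdot a\ge2c\qquad\text{for all }x\in B[\bar x,c],\ v\in V+c\mathbb B,\ a\in A_i(x,q).$$
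We claim that the following holds for small $c$: if $x\in B[\bar x,c]$, $|q|=1$, $\operatorname{dist}(q,\mathcal C)\le c$ and $|\phi(x,q)|\le c$, then $B(q,c)\subset\Omega_{i,\sigma}$ for some $(i,\sigma)$.

Otherwise, there are counterexamples with $c\to0$ whose covectors converge to a unit $\bar q\in\mathcal C$ with $\phi(\bar x,\bar q)=0$. Since $\bar q$ is not resonant, there is $i$ such that $v\cdot a$ does not vanish on the compact connected set $V\times A_i(\bar x,\bar q)$. It therefore has a fixed sign there and is bounded away from zero. The upper semicontinuity of $A_i$ gives a contradiction.

**Step 2. Two Lyapunov functions.** From (3.2) and (3.4)–(3.6),
$$\dot p=\lambda\phi v+O(|p|),\qquad\tfrac d{dt}H_i=\lambda\phi\,v\cdot a_i+O(|p|),\qquad\dot h=O\big(\rho\lambda|\phi|+\rho|p|\big). \tag{3.8}$$
Define
$$w_1:=(\theta+\kappa)\phi=H_1-h+\kappa\phi,\qquad w_2:=(1-\theta+\kappa)\phi=h-H_2+\kappa\phi .$$
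These Lipschitz functions have the same sign as $\phi$, and $w_i^\pm\le2\phi^\pm$. By (3.8),
$$\dot w_i=\lambda\phi\,\big((-1)^{i+1}v\cdot a_i+O(\kappa+\rho)\big)+O(|p|).$$
Take $\kappa$ and $\rho$ so small that the term $O(\kappa+\rho)$ is at most $c$ in absolute value. The derivative of $w_i^\pm$ vanishes a.e. where $w_i^\pm=0$. Consequently,
$$\sigma\tfrac d{dt}w_i^\pm\ge c\lambda\phi^\pm-O(|p|)\qquad\text{a.e. where }p\in\Omega_{i,\sigma}. \tag{3.9}$$

**Step 3. Trapping on one side of a critical time.** Call $t_0\in J$ *critical* if $|\phi(t_0)|\le\delta|p(t_0)|$. Say that a critical time has *type* $(i,\sigma)$ if $B(p(t_0)/|p(t_0)|,c)\subset\Omega_{i,\sigma}$. By Step 1, every critical time has at least one type. The critical times of a given type form a closed set.

Let $t_0$ have type $(i,\sigma)$. Set $I:=J\cap(-\infty,t_0]$ if $\sigma=1$, and $I:=J\cap[t_0,\infty)$ if $\sigma=-1$. After dividing $p$ and $b$ by $|p(t_0)|$, we may assume that $|p(t_0)|=1$.

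Let $I'\subset I$ be the largest interval containing $t_0$ on which $|p-p(t_0)|\le c/2$. Integrating (3.9) over $I'$ and using $w_i^\pm\ge0$, we get
$$c\int_{I'}\lambda\phi^\pm\le2\phi^\pm(t_0)+O(|J|).$$
By (3.8), it follows that $|p-p(t_0)|=O((\delta+\rho)/c)$ on $I'$. For small $\delta$ and $\rho$, this is less than $c/2$, so $I'=I$. In the original normalization, $|p|$ stays within a factor $2$ of $|p(t_0)|$ on $I$, and
$$\int_I\lambda\phi^\pm\le C\big(\phi^\pm(t_0)+|J|\,|p(t_0)|\big). \tag{3.10}$$

Moreover, $v\cdot a_i$ has a fixed sign on $I$, with $|v\cdot a_i|\ge2c$. If $i=1$, then $\varepsilon\dot s=v\cdot a_1+O(\rho)$ wherever $s<-1$, so $\min(s,-1)$ is monotone on $I$. If $i=2$, the same argument shows that $\max(s,1)$ is monotone. In both cases, an alternating sequence has at most two terms in $I$.

**Step 4. Splitting $J$ into three intervals.** Let $t_1$ be the last critical time having a type with $\sigma=1$, or $t_1:=\min J$ if there is none. Let $t_2$ be the first critical time in $[t_1,\max J]$ having a type with $\sigma=-1$, or $t_2:=\max J$ if there is none.

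Each of $J_1:=[\min J,t_1]$ and $J_3:=[t_2,\max J]$ is either a point or an interval covered by Step 3. The interior of $J_2:=[t_1,t_2]$ contains no critical time. Hence $|\phi|>\delta|p|$ there, and $\phi$ does not change sign on $J_2$.

Let $P:=\max_{J_2}|p|$. For $t,t'\in J_2$, put $\Lambda:=\big|\int_t^{t'}\lambda|\phi|\big|$. Since $V+\rho\mathbb B$ is convex, (3.8) gives $\bar v\in V+\rho\mathbb B$ such that
$$p(t')=p(t)\pm\Lambda\bar v+O(\rho P),\qquad h(t')=h(t)+O(\rho\Lambda+\rho P).$$
The $H_i$ are positively homogeneous and Lipschitz in $p$, so the first relation and (3.7) yield
$$|h(t')|\ge c\Lambda-O(|p(t)|+\rho P).$$
Since $h(t)=O(|p(t)|)$, the second relation then gives $\Lambda=O((|p(t)|+\rho P)/c)$ for small $\rho$. The same bound follows for $|p(t')|$. We maximize over $t'$ and decrease $\rho$ to absorb $P$, which gives
$$P+\int_{J_2}\lambda|\phi|\le C\min_{J_2}|p|. \tag{3.11}$$

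**Step 5. Conclusion.** Step 3 and (3.11) give (a).

If $\phi\ge0$ on $J_2$, then $\phi^-(t_1)=\phi^-(t_2)=0$. By (3.10) and (a), $\int_J\lambda\phi^-\le C|J|\min_J|p|$. The case $\phi\le0$ is symmetric, which proves (b).

Finally, (3.11) and the inequality $|\phi|>\delta|p|$ give $\int_{J_2}\lambda\le C/\delta$. Since $\dot\theta=O(\lambda)$, the total variation of $\theta$ on $J_2$ is bounded. Two consecutive terms of an alternating sequence contribute $1$ to this variation. Together with Step 3, this proves (c). ∎

## 4 Number of crossings and hybrid maximum principle

### 4.1 Uniform estimates and the main result

**Proposition 4.1.** *Let $K$ be compact and let $\mathcal C$ be a closed cone. Suppose that, at every point of $K\cap\Gamma$, Assumption 2.1 holds and $\mathcal C$ contains no resonant covector. There exist $\rho,\tau>0$ and $C\geq 1$, depending only on $f_1,f_2,U,\psi,K,\mathcal C$, such that the following holds for every local minimizer $x^*$ with values in $K$ and all large $k$.*

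(i) *The extremal of Proposition 3.1 satisfies* (a)–(c) *on every compact interval of length at most $\tau$ on which (3.6) holds.*

(ii) *Suppose that $x^*$ is nondegenerate and that $\operatorname{dist}(p_k,\mathcal C)\to0$ uniformly. Then (3.6) holds on $[0,T]$. Moreover, there are $c_0,C_T>0$ and numbers $\gamma_k\ge c_0$ such that $\gamma_k/k\to0$ and*
$$\gamma_k/C_T\le|p_k|\le C_T\gamma_k\quad\text{on }[0,T]. \tag{4.1}$$

*The same $\rho,\tau,C$ work if $\psi$ is replaced in (2.1) by a mollification of sufficiently small radius.*

*Proof.* (i) For $\bar x\in K\cap\Gamma$, let $\rho_{\bar x}$ be given by Proposition 3.2. Choose $r=r_{\bar x}\le\rho_{\bar x}/2$ such that $\partial_C\psi\subset\partial_C\psi(\bar x)+\rho_{\bar x}\mathbb B$ on $B[\bar x,4r]$. For $\bar x\in K\setminus\Gamma$, put $\rho_{\bar x}=1$ and choose $r=r_{\bar x}$ such that $\psi\neq0$ on $B[\bar x,4r]$.

Cover $K$ by finitely many balls $B(\bar x,r/2)$, and let $\rho$ be the least of the corresponding $\rho_{\bar x}$. Velocities are bounded on $K$. Hence there is $\tau\le\rho$ such that, on each interval $J$ with $|J|\le\tau$, the trajectory $x^*$ stays in one of the balls $B(\bar x,r)$. For large $k$, independently of $J$, the trajectory $x_k$ then stays in $B[\bar x,2r]$.

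If $\bar x\in\Gamma$, then $v_k\in\partial_C\psi(\bar x)+\rho_{\bar x}\mathbb B$ by (F1), and Proposition 3.2 applies. If $\bar x\notin\Gamma$, then for large $k$ we have $|s_k|>1$, $\lambda_k=0$ and $|\dot p_k|\le C|p_k|$ on $J$, and (a)–(c) follow.

This argument uses the stated properties of $\psi$ only on the balls $B[\bar x,3r]$. They remain true there for every mollification of small radius, which justifies the last assertion of the proposition.

(ii) If $\|p_k\|_\infty\to0$ along a subsequence, passing to the limit in (3.3) contradicts (2.3). So $\|p_k\|_\infty\ge c_0>0$ for large $k$. Since $e_k\to0$ in $L^2$, (3.3) also gives $\min|p_k|=o(k)$. Thus $\gamma_k:=\max(c_0,\min|p_k|)$ is $o(k)$, and it equals $|p_k(t_k)|$ for some $t_k$.

Put $C_T:=C^{\lceil T/\tau\rceil}$. Consider the largest interval containing $t_k$ on which
$$\gamma_k/(2C_T)\le|p_k|\le2C_T\gamma_k.$$
For large $k$, (3.6) holds on this interval, by (3.3) and because $b_k$, $\beta_k$ and $\operatorname{dist}(p_k,\mathcal C)$ tend to zero uniformly. Repeated use of (a) gives (4.1) on it. By maximality, the interval is $[0,T]$. ∎

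Our main result is the following.

**Theorem 4.1.** *In the setting of Section 2.2, let $K$ be compact and suppose that Assumptions 2.1 and 2.2 hold at every point of $K\cap\Gamma$. There is a constant $C$, independent of $g$, $S$ and $T$, such that every nondegenerate local minimizer $x^*$ of (2.2) with values in $K$ satisfies*
$$N(x^*)\le C(1+T).$$
*The same bound holds when $\psi$ is replaced by any mollification of sufficiently small radius.*

*Proof.* Apply Proposition 4.1 with $\mathcal C=\mathbb R^n$. Let $t_0<\dots<t_N$ be as in Definition 2.1. Since $\varepsilon_ks_k\to\psi(x^*)$ uniformly and $\varepsilon_k\to0$, this sequence is alternating for $s_k$ when $k$ is large. Cover $[0,T]$ by $\lceil T/\tau\rceil$ intervals of length at most $\tau$, and apply (c) to each of them. ∎

### 4.2 Derivation of an HMP with endpoint constraints

**Theorem 4.2.** *Let $(x^*,\theta^*,u_1^*,u_2^*)$ be a nondegenerate local minimizer of (2.2). Suppose that Assumptions 2.1 and 2.2 hold wherever $x^*$ meets $\Gamma$. Then there exist $p^0\ge0$, a function $p$ of bounded variation with $\inf|p|>0$, finite nonnegative measures $\mu_\pm$ supported in $\{t\,;\,x^*(t)\in\Gamma\}$, and Borel functions $v_\pm$ with $v_\pm(t)\in\partial_C\psi(x^*(t))$ $\mu_\pm$-a.e., satisfying:*

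(i) *the adjoint equation: for $t\in(0,T]$,*
$$p(t)=p(0)-\int_0^t(D^*)^\top p\,dt'+\int_{[0,t]}(v_+\,d\mu_+-v_-\,d\mu_-),$$
*where $D^*=(1-\theta^*)D_xf_1(x^*,u_1^*)+\theta^*D_xf_2(x^*,u_2^*)$;*

(ii) *the endpoint condition $(p(0),-p(T))\in(p^0\partial_Lg+N^L_S)(x^*(0),x^*(T))$;*

(iii) *the maximization condition: $u_i^*$ maximizes $p\cdot f_i(x^*,\cdot)$ over $U$, a.e. where $f_i$ has a positive weight in (2.1);*

(iv) *the discontinuity condition: the measure $\min(\mu_+,\mu_-)$ has a bounded density, so every jump of $p$ has the form $\nu v$ with $\nu\in\mathbb R$ and $v\in\partial_C\psi(x^*(t))$;*

(v) *the Hamiltonian constancy: $p\cdot\dot x^*$ is a.e. constant.*

*Proof.* **Step 1. Recording the controls.** Put
$$\pi_1(u):=(1,u,|u|^2;0),\qquad\pi_2(u):=(0;1,u,|u|^2)\qquad\text{in }\mathbb R^{m+2}\times\mathbb R^{m+2}.$$
Add a state $y\in\mathbb R^{2m+4}$, free at both ends, on which $g$ and $\psi$ do not depend. Replace the $i$-th dynamics by
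$$(\dot x,\dot y)=\sum_j\alpha_j\big(f_i(x,u^j),\pi_i(u^j)\big),$$
where the new control consists of $n+2m+5$ points $u^j\in U$ and convex weights $\alpha_j$.

The new velocity sets are convex by Carathéodory's theorem, and they project onto $F_i(x)$. The given process therefore lifts, with the same $\theta^*$ and $u_i^*$, to a nondegenerate local minimizer $(x^*,y^*)$. Assumption 2.1 is preserved, and the cone $\mathcal C=\mathbb R^n\times\{0\}$ contains no resonant covector along this minimizer.

Let $(p_k,q_k)$ be the covectors given by Proposition 3.1 for the lifted problem. We have $q_k(T)=0$ and $\dot q_k=2(y_k-y^*)$, so $q_k\to0$ uniformly. Proposition 4.1(ii) thus applies. By (3.3) and (4.1), $e_k\to0$ uniformly.

Since $\dot y_k\to\dot y^*$ weakly-$*$ in $L^\infty$, the controls of the second region satisfy
$$\theta_k\sum_j\alpha_{j,k}\,(1,u_k^j,|u_k^j|^2)\rightharpoonup\theta^*\,(1,u_2^*,|u_2^*|^2).$$
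In particular, $\theta_k\rightharpoonup\theta^*$. Testing against $(|u_2^*|^2,-2u_2^*,1)$ gives
$$\int_0^T\theta_k\sum_j\alpha_{j,k}|u_k^j-u_2^*|^2\,dt\to0.$$
The same holds in the first region with the weight $1-\theta_k$. By uniform continuity of $D_xf_i$, the $x$-block of $D_k$, which is its only nonzero block, converges weakly-$*$ to $D^*$.

**Step 2. Passing to the limit.** By (a) and (4.1), the functions $p_k/\gamma_k$ are uniformly bounded and have uniformly bounded variation. The measures $\mu_{\pm,k}:=\gamma_k^{-1}\lambda_k\phi_k^\pm\,dt$ have bounded mass. After extraction, Helly's theorem and weak-$*$ compactness give
$$p_k/\gamma_k\to p\text{ pointwise},\qquad1/\gamma_k\to p^0,\qquad\mu_{\pm,k}\rightharpoonup\mu_\pm,\qquad v_k\mu_{\pm,k}\rightharpoonup v_\pm\mu_\pm .$$
We have $\inf|p|>0$ by (4.1). Near a time at which $x^*\notin\Gamma$, $\lambda_k$ vanishes for large $k$, which gives the support property.

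Fix $t$ and $\eta>0$. By (F1), for large $k$, $v_k$ lies in the closed convex set $\partial_C\psi(x^*(t))+\eta\mathbb B$ on a fixed neighborhood of $t$. The $\mu_\pm$-averages of $v_\pm$ on small intervals around $t$ therefore lie in this set. Differentiation of measures gives $v_\pm(t)\in\partial_C\psi(x^*(t))$ for $\mu_\pm$-a.e. $t$.

The integrated adjoint equation passes to the limit at $t=T$ and at all $t$ outside a countable set. Redefining $p$ by its right limits on a countable subset of $(0,T)$ gives (i). Condition (ii) follows from (3.3).

By (b), $\min\{\mu_+(J),\mu_-(J)\}\le C\,C_T|J|$ for every short relatively open interval $J$. This proves (iv).

Finally, (3.5) shows that the total variation of $h_k/\gamma_k$ tends to zero. Taking weak limits in the two expressions of $h_k/\gamma_k$, we find that
$$p\cdot\dot x^*=(1-\theta^*)H_1(x^*,p)+\theta^*H_2(x^*,p)$$
and that this function is a.e. constant. This gives (iii) and (v). ∎

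**Remark 4.1.** Under the hypotheses of [6], the trajectory meets $\Gamma$ at most once. The final state is free, so $p(T)\ne0$ forces $p^0>0$. We thus recover [6, Theorem 4.1] for trajectories that do not end on $\Gamma$, the degenerate case being covered by $p=0$. Note that (iii) makes no comparison with a dynamics that is not in use.

### 4.3 Minimal time and running costs

In this subsection, we assume that $0\in\operatorname{int}F_i(x)$ for all $x$ and $i=1,2$. Assumption 2.1 then reduces to $0\notin\partial_C\psi(x)$.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, every trajectory in $K$ that joins its endpoints in minimal time $T$ has at most $C(1+T)$ crossings. Without these hypotheses, the crossings of a time-optimal trajectory can accumulate only at points $x\in\Gamma$ where $0\in\partial_C\psi(x)$ or some covector is resonant.*

*Proof.* Let $g(x)$ be the minimal time from $x$ to $x^*(T)$. By controllability, $g$ is locally Lipschitz. For $T'<T$, the restriction of $x^*$ to $[0,T']$ minimizes $g(x(T'))$ with $x(0)$ fixed.

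Let $M$ bound the speeds near $x^*(T')$, a point distinct from $x^*(T)$. For $x$ near this point and small $r>0$, dynamic programming gives
$$\min_{|x'-x|=r}g(x')\le g(x)-r/M.$$
Thus all proximal subgradients of $g$ near $x^*(T')$ have norm at least $1/M$, and (2.3) holds. We apply Theorem 4.1 and let $T'\uparrow T$.

By upper semicontinuity of $\partial_C\psi$ and $A_i$, the exceptional points in the second assertion form a closed set. Near any other point, the first assertion applies to a short subarc. ∎

Now let $\ell_1,\ell_2$ be $C^1$ running costs such that the sets $\{(f_i(x,u),y)\,;\,u\in U,\ y\ge\ell_i(x,u)\}$ are convex. For the next statement, define $H_i$ as the maximum of $p\cdot f_i-\ell_i$ and $A_i$ as the set of corresponding velocities, and allow $p=0$ in Definition 2.2.

**Corollary 4.2.** *Let $x^*$ be a local minimizer of*
$$g(x(T))+\int_0^T\big((1-\theta)\ell_1(x,u_1)+\theta\ell_2(x,u_2)\big)dt$$
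*with $x(0)$ fixed and $x(T)$ free. Suppose that, wherever $x^*$ meets $\Gamma$, one has $0\notin\partial_C\psi$ and no $p\in\mathbb R^n$ is resonant. Then $N(x^*)<\infty$.*

*Proof.* Let $L(x)$ be a $C^1$ majorant of all $\ell_i(x,u)$, $u\in U$. Add a state $y$ with $y(0)=0$ and $\dot y=\ell_i+\alpha(L-\ell_i)$ in the $i$-th dynamics, where $\alpha\in[0,1]$ is a new control. We obtain a Mayer problem with cost $g(x(T))+y(T)$ and convex velocity sets.

Its covectors $(p_k,q_k)$ satisfy $q_k\to-1$ uniformly. By (3.3) and controllability, there are $c_1,C_1>0$ such that
$$|p_k(T)|\le C_1,\qquad h_k(T)\le C_1,\qquad h_k\ge c_1|p_k|-C_1.$$
Choose $R>\max\{C_1,(2C_1+1)/c_1\}$. The cone $\mathcal C=\{(p,q)\,;\,|p|\le-Rq\}$ contains no covector that is resonant for the Mayer problem along its minimizer.

On the largest interval $[t_k,T]$ where $|p_k|\le R$, condition (3.6) holds for large $k$. By Proposition 4.1(i), $\int_{t_k}^T\lambda_k|\phi_k|$ is bounded. Then (3.5) gives $h_k\le C_1+1$ on this interval for large $k$, so $|p_k|<R$ there. Hence $t_k=0$, and we conclude from (c) as in Theorem 4.1. ∎

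Nonresonance is automatic here when $f_1=f_2$ and $\ell_2=\ell_1+1$, that is, when the cost contains a time crisis term as in [7].

## 5 Sharpness: the case of two homogeneous media

Let $F_1,F_2$ be constant, compact and strictly convex, with $0$ in their interiors. For $p\neq0$, the set $A_i(p)$ is a single point $a_i(p)$, which depends continuously on $p$.

Fix a nonempty compact convex set $V$ with $0\notin V$. Let $\Psi_\rho$ be the set of Lipschitz functions $\psi$ such that $\partial_C\psi\subset V+\rho\mathbb B$ on $\mathbb R^n$. We call $p\ne0$ *fully resonant* if $\phi(p)=0$ and every vector of the segment $[a_1(p),a_2(p)]$ is orthogonal to some element of $V$. Resonance requires this only of the two endpoints of the segment. The two notions agree when $V$ is a singleton.

**Theorem 5.1.**

(i) *If no covector is fully resonant, there exist $\rho>0$ and $N$ such that, for every $\psi\in\Psi_\rho$, any two points are joined by some time-optimal trajectory with at most $N$ crossings.*

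(ii) *If some covector is fully resonant, then for every $\rho>0$ there exist $\psi\in\Psi_\rho$, with $\psi(0)=0$ and $\partial_C\psi(0)\subset V$, and a point $x_1$ such that the time-optimal trajectory from $0$ to $x_1$ is unique and has infinitely many crossings, accumulating at $0$. If $V$ is a singleton, $\psi$ can be taken of class $C^\infty$.*

*Proof of* (i). Let $x^*$ be time-optimal between two distinct points, with duration $T$ and weight $\theta^*$. It is injective, so a continuous function of $t$ can be written as a continuous function of $x^*(t)$ and extended to $\mathbb R^n$.

The proof of Lemma 3.1 therefore gives smooth compactly supported functions $\zeta_k$ on $\mathbb R^n$, numbers $\varepsilon_k$ with $\varepsilon_k(1+\|\zeta_k\|_{C^1})\to0$, and mollifications $\psi_k\to\psi$, such that $\Theta_k:=\chi(\psi_k/\varepsilon_k+\zeta_k)$ satisfies $\Theta_k(x^*)\to\theta^*$ in $L^1$.

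Put $F^\theta:=(1-\theta)F_1+\theta F_2$. Since $F^{\theta'}\subset(1+C|\theta-\theta'|)F^\theta$, a reparametrization of $x^*$ solves $\dot x\in F^{\Theta_k(x)}$ in time $T+o(1)$. Let $x_k$ be time-optimal for this smooth system between the same points. As in Proposition 3.1, a subsequence converges to a trajectory $\bar x$ of (2.1). Its duration is at most $T$, so it is optimal.

The classical PMP for minimal time [15] gives $p_k\neq0$ with a constant positive Hamiltonian, which we normalize to $1$. Thus $p_k$ stays in a compact annulus $Q\not\ni0$ depending only on $F_1,F_2$. With $\theta_k=\Theta_k(x_k)$, we have
$$\dot x_k=(1-\theta_k)a_1(p_k)+\theta_ka_2(p_k),\qquad\dot p_k=\lambda_k\phi(p_k)v_k,\qquad\dot\theta_k=\lambda_kv_k\cdot\dot x_k,$$
where $\lambda_k\ge0$ and $v_k=\nabla(\psi_k+\varepsilon_k\zeta_k)(x_k)\in V+2\rho\mathbb B$ for large $k$.

The zeros of the Lipschitz function $\phi$ are equilibria of the equation for $p_k$. By uniqueness, $\phi(p_k)$ never changes sign. For small $\rho$, there is $\xi$ such that $\xi\cdot v\ge1$ on $V+2\rho\mathbb B$. Hence
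$$\int\lambda_k|\phi(p_k)|\,dt\le|\xi|\operatorname{diam}Q, \tag{5.1}$$
and the curve $p_k$ has bounded length.

Since no covector is fully resonant, we can cover $Q$ by finitely many open sets, and choose $\delta,\rho>0$, so that on each of these sets one of the following holds:

- $|\phi|\ge\delta$;
- there is a nondegenerate compact interval $I\subset[0,1]$ such that $v\cdot((1-\theta)a_1(p)+\theta a_2(p))$ has a fixed strict sign for $\theta\in I$ and $v\in V+2\rho\mathbb B$.

Using a Lebesgue number of this cover, split the time interval into a bounded number of pieces, on each of which $p_k$ stays in one open set. In the first case, (5.1) bounds the variation of $\theta_k$. In the second, the projection of $\theta_k$ onto $I$ is monotone.

The number of passages of $\theta_k$ between $0$ and $1$ is therefore bounded by a constant depending only on $F_1,F_2,V$. As in Theorem 4.1, this constant bounds $N(\bar x)$.

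*Proof of* (ii). Let $p$ be fully resonant, normalized by $H_1(p)=H_2(p)=1$, and write $a_i=a_i(p)$. For a small $\eta>0$, let
$$\omega(t):=\eta\, e^{-1/t}\sin(1/t)\ \text{ for }t>0,\qquad\omega(t):=0\ \text{ for }t\le0.$$
Define $z:\mathbb R\to\mathbb R^n$ by $z(0)=0$, $\dot z=a_2$ where $\omega>0$, and $\dot z=a_1$ elsewhere. Put $x_1:=z(1)$.

Every process satisfies $p\cdot\dot x\le1$, with equality only if $\dot x=(1-\theta)a_1+\theta a_2$. Also, $p\cdot z(t)=t$. It therefore suffices to construct $\psi$ such that $\psi(z(t))$ has the sign of $\omega(t)$, and such that $z$ is the only trajectory from $0$ to $x_1$ with $\dot x=(1-\theta)a_1+\theta a_2$.

*Case 1: some $v\in V$ is orthogonal to both $a_1$ and $a_2$.* This always occurs if $V$ is a singleton or $a_1=a_2$. Take $\psi(x):=v\cdot x+\omega(p\cdot x)$, which is smooth and belongs to $\Psi_\rho$ for small $\eta$. Every trajectory as above satisfies $\psi(x(t))=\omega(t)$, so it equals $z$.

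*Case 2: there is no such $v$.* Then $a_1,a_2$ span a plane $\Pi$. Put $d:=a_2-a_1$. The map $(t,y)\mapsto z(t)+yd$ is a homeomorphism of $\mathbb R^2$ onto $\Pi$. The orthogonal projection of $V$ onto $\Pi$ does not contain $0$, so there is $\xi\in\Pi$ with $v\cdot\xi>0$ on $V$.

Let $\sigma_V$ be the support function of $V$. Each chord $z(t)-z(t')$ is a multiple of a vector of $[a_1,a_2]$, so $\sigma_V(z(t)-z(t'))\ge0$. Consequently, the McShane-type extension
$$\psi_0(x):=\inf_{t\in\mathbb R}\sigma_V(x-z(t))$$
is finite and vanishes on $z(\mathbb R)$. It satisfies $\psi_0(x)-\psi_0(x')\le\sigma_V(x-x')$. Thus $\partial_C\psi_0\subset V$, and $\psi_0$ is strictly increasing in the direction $\xi$.

The line $\mathbb R\xi$ misses $[a_1,a_2]$, so every line of $\Pi$ parallel to $\xi$ meets $z(\mathbb R)$. It follows that, in $\Pi$, the function $\psi_0$ vanishes exactly on $z(\mathbb R)$ and takes both signs. By connectedness, $\psi_0(z(t)+yd)$ has the sign of $\sigma y$ for a fixed $\sigma=\pm1$. Set
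$$\psi(x):=\psi_0\big(x+\sigma\,\omega(p\cdot x)\,d\big).$$
By the chain rule, $\partial_C\psi(0)\subset V$, and $\psi\in\Psi_\rho$ for small $\eta$. Since $p\cdot d=0$, the value $\psi(z(t)+yd)$ has the sign of $\sigma y+\omega(t)$. Hence $z$ is a trajectory, and it is optimal.

Any optimal trajectory has the form $z(t)+y(t)d$, with $y(0)=y(1)=0$ and $\dot y=\theta-\mathbf 1_{\{\omega>0\}}$. By (2.1), $\dot y\ge0$ a.e. where $\sigma y>0$, and $\dot y\le0$ a.e. where $\sigma y<0$. Therefore $y^2$ is monotone, so $y\equiv0$. ∎

**Corollary 5.1.** *Let $n\ge2$, and let $F_1,F_2$ be as in this section.*

(i) *Let $v\neq0$ and $V=\{v\}$. The absence of resonant covectors is necessary and sufficient for the following property: for every $C^1$ function $\psi$ with $\psi(0)=0$ and $\nabla\psi(0)=v$, no time-optimal trajectory has crossings accumulating at $0$.*

(ii) *All time-optimal trajectories have finitely many crossings, for every locally Lipschitz $\psi$ with $0\notin\partial_C\psi$ on $\Gamma$, if and only if one of $F_1,F_2$ is contained in the interior of the other.*

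*Proof.* Sufficiency in both statements follows from Corollary 4.1, and necessity in (i) follows from Theorem 5.1(ii).

If neither set lies in the interior of the other, then $\phi$ vanishes at some $p\neq0$, because the unit sphere is connected. Normalize $H_i(p)=1$ and take a unit vector $\xi\perp p$. Since $p\cdot a=1$ on $[a_1(p),a_2(p)]$, the covector $p$ is fully resonant for $V=\{\xi+yp\,;\,|y|\le L\}$ when $L$ is large. Theorem 5.1(ii) applies. ∎

## 6 Discussion and conclusion

For two regions separated by a noncharacteristic, nonresonant Lipschitz interface, nondegenerate local minimizers have a bounded number of crossings. The hypotheses can be checked on the data before any trajectory is computed. They contain the strong transverse hypothesis of [6] as the case in which no velocity is glancing. The bound also holds for mollified interfaces, although we do not claim that the exact number of crossings is preserved.

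At a corner, there is a gap between resonance and full resonance. Theorem 5.1 identifies full resonance as the exact obstruction for homogeneous strictly convex media, but its first part concerns one optimal trajectory between each pair of points. We do not know whether Theorem 4.1 remains true when only fully resonant covectors are excluded.

Finally, our argument relies on a single scalar function, $H_1-H_2$, which governs the force acting on the covector. It does not cover junctions of three or more regions, or an additional dynamics carried by the interface.
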